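# Convergence Rates of Stacked Empirical Orthogonal Decomposition for Gaussian and Uniform Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit kernel features are often stacked to learn hierarchical representations. Mukuta and Harada build each layer by fitting a Gaussian distribution to its input and keeping the $D$ leading Hermite eigenfunctions of the Gaussian kernel. For one layer on $d$-dimensional Gaussian data, the error is exponentially small in $D^{1/d}$. We show that this rate is lost at the second layer, and we determine how much a better Gaussian model can recover. We consider networks without pooling, with exact moments, and with fixed input dimension, bandwidths and depth $L\ge2$, as $D\to\infty$.

For standard Gaussian inputs, the spectral error is $\exp(-(\log D)^{\gamma+o(1)})$, where $\gamma=\frac12+\frac1{2d}$ for $L=2$ and $\gamma=\frac12+\frac1{3d}$ for $L\ge3$. Unless $d=1$ and $L=2$, this decays more slowly than every power of $D$. For $d\ge3$, the best choice of Gaussian models improves the error to $D^{-2/(d-2)+o(1)}$, and the mixture rule of Mukuta and Harada does no better. For uniform inputs on a cube, the fitted and the best models both give $\exp(-(\log D)^{1+1/d+o(1)})$. For both inputs, layerwise kernel PCA has error exponentially small in a power of $D$.

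## 1. Introduction

A finite feature map turns a kernel method into a linear method, and the number of features determines its cost. Random features [11] need no information about the data but converge slowly. The Nyström method [15] adapts to the data but applies a dense matrix to every feature vector.

Mukuta and Harada [10] proposed empirical orthogonal decomposition as a compromise. They replace the data distribution by a model whose kernel eigenfunctions are known, and they bound the error by an eigenvalue tail plus the $L^1$ distance between the two distributions. They then use the method in every layer of a convolutional kernel network (CKN) [9]. Their bound gives no convergence rate beyond the first layer. The input of a later layer lies on a $d$-dimensional surface in a much larger space, so it is singular with respect to the fitted Gaussian.

In this paper, we determine the convergence rate of the stacked method in the basic case of one position and no pooling. We also determine the best rate that any Gaussian models can give. Table 1 summarizes the results.

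| Model in each layer | $x\sim\mathcal N(0,I_d)$ | $x$ uniform on $[-1,1]^d$ |
|---|---|---|
| Fitted Gaussian, $L=2$ | $\Theta\big((\log D)^{\frac12+\frac1{2d}}\sqrt{\log\log D}\big)$ | $(\log D)^{1+\frac1d+o(1)}$ |
| Fitted Gaussian, $L\ge3$ | $(\log D)^{\frac12+\frac1{3d}+o(1)}$ | $(\log D)^{1+\frac1d+o(1)}$ |
| Best Gaussian or mixture | $\big(\frac2{d-2}+o(1)\big)\log D$, for $d\ge3$ | $(\log D)^{1+\frac1d+o(1)}$ |
| True distribution (kernel PCA) | $D^{\frac2{3d}+o(1)}$ | $D^{\frac1d+o(1)}$ |

*Table 1. The value of $\log(1/\mathrm{error})$ at width $D$ and fixed depth $L\ge2$. Larger is better.*

The obstacle is the order in which a Gaussian model selects features. If it keeps degree $j$ in each of $n$ coordinates, it also keeps the mixed products of lower total degree, whether or not the data need them. For Gaussian inputs, error $e^{-t}$ requires $j\approx t/\log t$ and $n\approx t^{d/2}$. This forces about $e^{(d/2-1)t}$ features.

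Our contributions are as follows:

- We give matching upper and lower rates for the method of [10]. On Gaussian inputs, it is eventually worse than stacked random features unless $d=1$ and $L=2$.
- We prove lower bounds for every Gaussian model in the last layer, and for the mixture rule of [10] with any number of components. They allow the earlier layers to be any map into a unit ball. On Gaussian inputs with $d\ge7$, all these models eventually lose to random features.
- We construct Gaussian models that attain the optimal exponent $2/(d-2)$ on Gaussian inputs with $d\ge3$.

These results are asymptotic. They do not contradict the experiments of [10], which use moderate widths, and we report no experiments of our own.

## 2. Related work

### 2.1. Eigenfunction features

Zhu *et al.* [16] gave the eigensystem of the Gaussian kernel under a Gaussian distribution. Its limit for vanishing variance gives the Taylor features of Cotter *et al.* [3]. Tronarp and Karvonen [14] derived further explicit expansions, and Karkada *et al.* [7] used the Hermite basis of the data covariance to predict kernel eigenfunctions on real data. These analyses concern a single layer. We know of no earlier lower bound for stacked eigenfunction features.

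### 2.2. Hierarchical kernel approximation

Cho and Saul [2] stacked kernel PCA, and Mairal *et al.* [9] stacked learned approximations of the Gaussian kernel. Daniely *et al.* [4] showed that random layers approximate a composed kernel at the Monte Carlo rate. The same type of argument gives expected error $O(D^{-1/2})$ for stacked random Fourier features, as we recall in Section 3.5.

### 2.3. Approximation of analytic functions

Several of our tools are classical. Polynomial approximation gives fast eigenvalue decay for smooth kernels, as in Belkin [1]. The complex extension of the Gaussian feature space is described by Steinwart *et al.* [12]. We count multi-indices by the generating function method of Hardy and Ramanujan [6]. Similar counts govern the approximation of analytic functions of many variables [5]. Lemma 3.2 uses the recurrence behind Turán's inequality for Hermite polynomials.

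## 3. Analysis of the stacked method

### 3.1. Approximation method

Let $p$ be either $\mathcal N(0,I_d)$ or the uniform distribution on $[-1,1]^d$. Fix $L\ge2$ and $b_1,\dots,b_L>0$. Constants $c,C>0$ and asymptotic notation depend only on these choices, and on a parameter $\delta$ where one appears. They never depend on $D$ or on the models.

The kernel $g_b(z,z')=e^{-b|z-z'|^2}$ on a real Hilbert space has the unit-norm feature map
$$\Psi_b(z)=e^{-b\langle z,z\rangle}\bigoplus_{n\ge0}\sqrt{(2b)^n/n!}\;z^{\otimes n}.$$
The composition $\Psi_{b_\ell}\circ\dots\circ\Psi_{b_1}$ is a feature map for $k_\ell$, where
$$k_1=g_{b_1},\qquad k_\ell=\exp\big(-2b_\ell(1-k_{\ell-1})\big).\tag{1}$$
This is the CKN kernel of [10, Eq. (17)] with one position. Between layers, the norm factors in that equation equal one for exact features, and we omit them.

A *layer with model $q$* outputs the coordinates of $\Psi_b(z)$ along the $D$ leading eigenvectors of $\int\Psi_b\otimes\Psi_b\,dq$. These are the features $\lambda_i^{1/2}\psi_i(z)$ of [10]. Zero eigenvalues are not used. A *mixture layer* for Gaussians $q_s$ with weights $\omega_s$ follows [10, Section 3.4]. It outputs $\omega_s^{1/2}$ times some leading features of each $q_s$, at most $D$ in total.

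For either kind of layer $F$, the kernel $g_b(z,z')-\langle F(z),F(z')\rangle$ is positive semidefinite. Its diagonal is the *residual* $r(z)=1-|F(z)|^2$. The residual of a mixture layer is the weighted average of the residuals of its components.

A network sets $z_0(x)=x$ and $z_\ell=F_\ell\circ z_{\ell-1}$, where $F_\ell$ uses bandwidth $b_\ell$. It is *fitted* if each model is the Gaussian with the exact mean and covariance of its input. Write
$$\tilde k_\ell(x,y)=\langle z_\ell(x),z_\ell(y)\rangle,\qquad r_\ell(x)=1-|z_\ell(x)|^2,\qquad \mathrm{err}=\|T_{k_L}-T_{\tilde k_L}\|,$$
where $T_k$ is the integral operator with kernel $k$ on $L^2(p)$. By [8], err is the almost sure limit of the error $\|K_{\rm true}-K_{\rm app}\|_2/N$ of [10] for $N$ independent samples.

**Hermite features.** Take a Gaussian model with mean $m$ and covariance $\Sigma$. We call its principal axes *modes*. Let mode $i$ have variance $v_i$, and let $\zeta_i$ be the corresponding coordinate of $z-m$. Define $B_i\in[0,1)$ by
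$$2bv_i=B_i/(1-B_i)^2.$$
By [16], the features of one mode have eigenvalues $(1-B)B^n$ and are given by
$$\sum_{n\ge0}\varphi_n(\zeta)\frac{h^n}{\sqrt{n!}}=(1-B^2)^{1/4}\exp\Big(-b(1-B)\zeta^2+\sqrt{2b(1-B^2)}\,\zeta h-\tfrac12Bh^2\Big).\tag{2}$$
Mehler's formula [13] gives, for $\tau\ge0$ and $\tau B<1$,
$$\sum_{n\ge0}\tau^n\varphi_n(\zeta)^2=\sqrt{\frac{1-B^2}{1-\tau^2B^2}}\;\exp\Big(2b\zeta^2\,\frac{(1-B)(\tau-1)}{1+\tau B}\Big).\tag{3}$$
Both formulas also hold for $B=0$. The features of the layer are the products $\varphi_\nu(z)=\prod_i\varphi_{\nu_i}(\zeta_i)$.

Give mode $i$ the *cost* $w_i=\log(1/B_i)\in(0,\infty]$, and give feature $\nu$ the cost $\sum_iw_i\nu_i$, with $0\cdot\infty=0$. The layer keeps the cheapest features, with ties broken arbitrarily. If $v_i\le1$, then
$$w_i\ge c,\qquad cv_i\le e^{-w_i}\le2bv_i.\tag{4}$$

### 3.2. Analysis of the approximation error

The first three lemmas concern one layer. Let $M(W)$ be the number of features of cost at most $W$.

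**Lemma 3.1.** *For a Gaussian model and every $\theta>0$,*
$$\log M(W)\le\theta W-\sum_i\log(1-e^{-\theta w_i}).\tag{5}$$
*If $M(W)\le D$ and $0<\theta\le1/2$, then*
$$r(z)\le\exp\Big(-\theta W+\tfrac12\sum_iB_i+2b\sum_i\zeta_i^2e^{\theta w_i}\Big).\tag{6}$$

*Proof.* For (5), sum $\exp(\theta(W-\sum_iw_i\nu_i))$ over all $\nu$.

By (3) with $\tau=1$, the residual is the sum of $\varphi_\nu(z)^2$ over the omitted features. Each of these costs more than $W$. Apply Markov's inequality and (3) with $\tau=e^{\theta w_i}$ in mode $i$. The square root in (3) is at most $\sqrt{1+B_i}$, because $B_i^{2-2\theta}\le B_i$. This gives (6). A mode with $B_i=\zeta_i=0$ contributes the factor one. □

The next bound is uniform in the mean and covariance of the model.

**Lemma 3.2.** *Let $j\ge1$ be an integer and $0<\rho\le1$. Suppose every kept feature of a Gaussian model has total degree at most $j$ in a set $S$ of modes. If $\sum_{i\in S}\zeta_i^2\ge\rho^2$, then*
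$$r(z)\ge(c\rho^2/j)^{j+2}.$$

*Proof.* The numbers $\varphi_\nu(z)^2$ define a distribution on multi-indices with independent coordinates. Let $Z=\sum_{i\in S}\nu_i$ and $G(\tau)=\mathbb E\tau^Z$. Then $r(z)\ge P(Z>j)$. Put $n=j+1$.

Formula (3) and the inequality $1-B^2/4\ge(1-B^2)^{1/4}$ give $G(1/2)\le G(0)^{1/3}$. If $G(0)\le8^{-n}$, then $P(Z\le j)\le2^jG(1/2)\le1/2$, and we are done. So assume $G(0)>8^{-n}$.

Let $u$ be the unit vector along $(\zeta_i)_{i\in S}$, and set
$$A=\sum_{i\in S}B_iu_i^2,\qquad Y=\sum_{i\in S}\sqrt{2b(1-B_i^2)}\,\zeta_iu_i.$$
Since $\sqrt{1-B^2}\ge1-B$, we have $Y\ge\sqrt{2b}\,\rho(1-A)$. Hence $\max(A,Y^2)\ge\rho_0$, where $\rho_0=\min(1,b)\rho^2/2$.

Write $\exp(Yh-Ah^2/2)=\sum_ia_ih^i$. Multiply (2) over the modes of $S$, using the argument $hu_i$ in mode $i$, and compare coefficients. Cauchy–Schwarz and $\sum_{|\nu|=i}u^{2\nu}/\nu!=1/i!$ give
$$P(Z=i)\ge G(0)\,i!\,a_i^2.\tag{7}$$
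The coefficients satisfy $(i+1)a_{i+1}=Ya_i-Aa_{i-1}$, with $a_0=1$ and $a_{-1}=0$.

Suppose first that $Y^2\ge4nA$, so that $Y^2\ge\rho_0$. Induction gives $(i+1)a_{i+1}\ge Ya_i/2>0$ for $i<n$. Indeed, the previous step implies $Aa_{i-1}\le2iAa_i/Y\le Ya_i/2$. Thus $n!\,a_n^2\ge(\rho_0/4)^n/n!$.

Otherwise, $A\ge\rho_0/(4n)$. Put $\Theta_i=(i+1)a_{i+1}^2-(i+2)a_ia_{i+2}$. The recurrence gives $\Theta_0=A$ and, for $i\ge1$,
$$\Theta_i=A(a_i^2-a_{i-1}a_{i+1})=\frac{A}{i+1}(\Theta_{i-1}+a_i^2).$$
Therefore $\Theta_n\ge A^{n+1}/(n+1)!$, and
$$n!\max_{n\le i\le n+2}a_i^2\ge\frac{(\rho_0/4n)^{n+1}}{(n+1)(2n+3)}.$$
In both cases, (7) proves the claim. □

**Lemma 3.3.** *Let $z$ be a random vector in the unit ball. Suppose the eigenvalues of its covariance, after the first $n$, sum to at least $\rho^2>0$. If $j\ge1$ and $D<\binom{n+j}{j}$, then every Gaussian or mixture layer satisfies*
$$\mathbb E\,r(z)\ge(c\rho^2/j)^{j+3}.$$

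*Proof.* It suffices to treat one Gaussian that keeps at least one feature. Let $W$ be the largest kept cost, and let $I=\{i:w_i<W/j\}$. All features of degree at most $j$ supported in $I$ are kept. Hence $\binom{|I|+j}{j}\le D$, so $|I|<n$. Every kept feature has degree at most $j$ in the modes outside $I$.

Let $Q$ project onto those modes, and let $z'$ be an independent copy of $z$. Then $\mathbb E|Q(z-z')|^2\ge2\rho^2$ and $|Q(z-z')|\le2$. Thus $|Q(z-z')|\ge\rho$ with probability at least $\rho^2/4$. By the triangle inequality, $|Q(z-m)|\ge\rho/2$ with probability at least $\rho^2/8$. Apply Lemma 3.2 on this event. □

We now turn to networks. For uniform $p$, put $\alpha_\ell=d$. For Gaussian $p$, put $\alpha_1=d$ and $\alpha_\ell=3d/2$ for $\ell\ge2$.

**Lemma 3.4.** *Consider a network with one arbitrary model per layer. For $\ell\ge1$, let $f$ be $z_\ell$, $\Psi_{b_\ell}\circ z_{\ell-1}$, or the exact feature map of $k_\ell$.*

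*(a) The map $f$ is $C$-Lipschitz. For each $R\ge1$, there are subspaces $\{0\}=V_0\subset V_1\subset\cdots$ with $\dim V_n\le CR^dn^d$ and $\operatorname{dist}(f(x),V_n)\le Ce^{-n}$ for $|x|\le R$.*

*(b) For $n\ge1$, the eigenvalues of $\int f\otimes f\,dp$, after the first $Cn^{\alpha_\ell}$, sum to at most $Ce^{-n}$.*

*(c) As $s\to\infty$, the operator $T_{k_\ell}$ has at least $s^{\alpha_\ell-o(1)}$ eigenvalues above $e^{-s}$. For Gaussian $p$ and $\ell=1$, it has at least $cs^d$.*

*Proof.* (a) Extend the inner product bilinearly to complex vectors. Then $\Psi_b$ is holomorphic, and $|\Psi_b(z)|^2=e^{4b|\operatorname{Im}z|^2}$. Projections do not increase norms. By induction on $\ell$, the map $f$ is holomorphic and bounded by $C$ on $|\operatorname{Im}x|<1$, so it is Lipschitz on $\mathbb R^d$.

Cover the ball of radius $R$ by $CR^d$ balls of radius $1/e$. Let $V_n$ be spanned by the Taylor coefficients of degree less than $n$ at their centers. Cauchy's estimate on complex lines bounds the Taylor remainder by $Ce^{-n}$.

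(b) Use (a) with $R=\sqrt d$ for uniform $p$. For Gaussian $p$, use $R=2\sqrt n$, the bound $|f|\le1$, and
$$p(|x|>R)\le Ce^{-R^2/4}.\tag{8}$$
For Gaussian $p$ and $\ell=1$, the eigenvalues are bounded by those of $T_{k_1}$. These are $(1-B)^dB^{|\nu|}$, $\nu\in\mathbb N^d$, with $B$ constant. This gives the smaller exponent $d$, and also the last claim of (c).

(c) Expanding (1) shows that $k_\ell\succeq ck_{\ell-1}$, and that $k_2\succeq(c^j/j!)\,g_{jb_1}$ for every $j\ge1$.

For Gaussian $p$, the kernel $g_{jb_1}$ has $1-B\asymp\log(1/B)\asymp j^{-1/2}$. Its eigenvalues with all $\nu_i\le j^{3/2}$ are therefore at least $e^{-Cj}$. For $\ell\ge2$ and $j\ge2$, this yields $j^{3d/2}$ eigenvalues of $T_{k_\ell}$ above $e^{-Cj\log j}$.

For uniform $p$, let $P=\sum_\nu P_\nu x^\nu$ have degree at most $j$ in each variable. The squared norm of $e^{-b_1|x|^2}P$ in the reproducing kernel Hilbert space of $k_1$ is $\sum_\nu P_\nu^2\,\nu!\,(2b_1)^{-|\nu|}$. Expansion in Legendre polynomials gives $|P_\nu|\le C^j\|P\|_{L^2(p)}$. By the min–max principle, $T_{k_1}$ has $(j+1)^d$ eigenvalues above $e^{-Cj\log j}$ for $j\ge2$.

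In both cases, take $j=\lfloor cs/\log s\rfloor$. □

**Lemma 3.5.** *(a) Every network satisfies $\mathrm{err}\le C\sum_{\ell=1}^L\|r_\ell\|_{L^2(p)}$.*

*(b) Let the input $z(x)$ of the last layer be any measurable map into the unit ball of a Euclidean space. Put*
$$\Delta(x,y)=|z(x)-z(y)|^2-\big(2-2k_{L-1}(x,y)\big).$$
*If $\mathrm{err}\le e^{-t}$ and $t\ge1$, then*
$$\int r_L\,dp\le Ct^{\alpha_L}e^{-t},\qquad\|\Delta\|_{L^2(p\otimes p)}\le Ce^{-t/2}.\tag{9}$$

*Proof.* Let $\hat k_\ell(x,y)=g_{b_\ell}(z_{\ell-1}(x),z_{\ell-1}(y))$. Positive semidefiniteness gives
$$|\hat k_\ell-\tilde k_\ell|(x,y)\le\sqrt{r_\ell(x)r_\ell(y)}.$$

(a) We have $\hat k_1=k_1$. For $\ell\ge2$,
$$|\hat k_\ell-k_\ell|(x,y)\le b_\ell\big(r_{\ell-1}(x)+r_{\ell-1}(y)+2|k_{\ell-1}-\tilde k_{\ell-1}|(x,y)\big).$$
Induct in $L^2(p\otimes p)$, whose norm dominates the operator norm.

(b) The integral of $r_L$ equals $\operatorname{tr}T_{k_L}-\operatorname{tr}T_{\tilde k_L}$. By Weyl's inequality, each of the first $Ct^{\alpha_L}$ eigenvalue differences is at most $e^{-t}$. By Lemma 3.4(b), the remaining eigenvalues of $T_{k_L}$ sum to at most $Ce^{-t}$. This proves the first bound.

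The difference of the two operators has trace norm at most 2. Hence $\|k_L-\tilde k_L\|_{L^2}^2\le2e^{-t}$, and so $\|k_L-\hat k_L\|_{L^2}\le Ce^{-t/2}$. Both $k_L$ and $\hat k_L$ are at least $e^{-4b_L}$. Taking logarithms proves the second bound. □

We record two consequences for the lower bounds. First, let $\pi$ be a probability measure, and let $\Pi$ project onto the mean-zero functions in $L^2(\pi)$. By polarization, the covariance of $z$ under $\pi$ has the same nonzero eigenvalues as
$$\Pi\big(T_{k_{L-1}}-\tfrac12T_\Delta\big)\Pi\quad\text{on }L^2(\pi).\tag{10}$$
Take $\pi=p$, and use interlacing, (9) and Lemma 3.4(c). If $\mathrm{err}\le e^{-t}$, $s\to\infty$ and $s=o(t)$, then
$$\operatorname{Cov}_p(z)\text{ has at least }s^{\alpha_{L-1}-o(1)}\text{ eigenvalues above }e^{-s}.\tag{11}$$
For Gaussian $p$ and $L=2$, the count is at least $cs^d$.

Second, let $\kappa<1$ be the value of $k_{L-1}$ obtained by replacing $k_1$ with zero in (1). The maps in (1) are increasing and Lipschitz on $[0,1]$, so
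$$0\le k_{L-1}-\kappa\le Ck_1.\tag{12}$$

### 3.3. Fitted Gaussian case

**Theorem 3.6.** *As $D\to\infty$, the fitted network has the following error.*

*(a) For Gaussian $p$ and $L=2$,*
$$\log(1/\mathrm{err})\asymp(\log D)^{\frac12+\frac1{2d}}(\log\log D)^{1/2}.$$

*(b) For Gaussian $p$ and $L\ge3$,*
$$\log(1/\mathrm{err})=(\log D)^{\frac12+\frac1{3d}+o(1)}.$$

*(c) For uniform $p$, $\log(1/\mathrm{err})\ge c(\log D)^{1+1/d}$.*

*Proof.* Put $\alpha=\alpha_{L-1}$, and let $t$ be large.

*Upper bounds on the error.* For Gaussian $p$, (8) and Lemma 3.5(a) show that it suffices to make every residual $O(e^{-t})$ on $|x|\le3\sqrt t$. For uniform $p$, it suffices to do so on the cube. In the first layer, (6) with $\theta=1/2$ and $W=Ct$ achieves this with $Ct^d$ features.

Consider a later layer, with input $z$. Here $\operatorname{tr}\Sigma\le1$, so $\sum_iB_i\le C$. By (4) and Lemma 3.4(b), at most $Cs^\alpha$ modes have cost at most $s$, for every $s>0$. Consequently,
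$$-\sum_i\log(1-e^{-\theta w_i})\le\int_0^\infty\frac{Cs^\alpha\,\theta}{e^{\theta s}-1}\,ds\le C\theta^{-\alpha}.$$
Taking $\theta=W^{-1/(\alpha+1)}$ in (5) gives
$$\log M(W)\le CW^{\alpha/(\alpha+1)}.\tag{13}$$

Let $u$ be a unit vector in the span of the modes of cost at least $s$. The function $f(y)=\langle u,z(y)-m\rangle$ is bounded by 2 and is $C$-Lipschitz. By (4), $\int f^2dp\le Ce^{-s}$. Also, $|f|\ge|f(x)|/2$ on a ball of radius $c|f(x)|\le1$ about $x$. Integrating over this ball gives
$$|f(x)|^{d+2}\le Ce^{|x|^2-s}$$
for $x$ in the support of $p$. Maximize over $u$ and put $\beta=2/(d+2)$. We obtain
$$\sum_{w_i\ge s}\zeta_i^2\le Ce^{\beta(|x|^2-s)},\qquad\sum_i\zeta_i^2\le4.\tag{14}$$

For uniform $p$, take $\theta=\beta/2$. Then $\sum_i\zeta_i^2e^{\theta w_i}\le C$, so (6) gives residual $O(e^{-t})$ with $W=Ct$. Together with (13), this proves (c).

For Gaussian $p$, take $\theta=(\log t)/(36t)$. Split the modes at cost $18t$. For $|x|^2\le9t$, (14) gives
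$$\sum_i\zeta_i^2e^{\theta w_i}\le4\sqrt t+C.$$
With $W=2t/\theta$, the residual is at most $e^{-t}$. Thus $\mathrm{err}\le Ce^{-t}$ whenever
$$\log D\ge C(t^2/\log t)^{\alpha/(\alpha+1)}.\tag{15}$$

*Lower bounds on the error.* Let $p$ be Gaussian, and suppose $\mathrm{err}\le e^{-t}$. We work in the last layer, with input $z$. We first show that it must keep very expensive features.

Draw $x_+$ and $x_-$ independently from $p$, conditioned on the unit balls centered at $\pm(\sqrt{t/10},0,\dots,0)$. Each ball has probability at least $e^{-t/15}$. By (9) and Markov's inequality, there is a choice for which
$$r_L(x_\pm),\qquad\|\Delta(x_\pm,\cdot)\|_{L^2(p)}^2,\qquad\Delta(x_+,x_-)^2$$
are all at most $e^{-t/2}$.

Put $u=z(x_+)-z(x_-)$. By (12), $|u|^2=2-2\kappa-o(1)$. Up to an additive constant, $2\langle u,z(y)\rangle$ equals
$$2k_{L-1}(x_+,y)-2k_{L-1}(x_-,y)-\Delta(x_+,y)+\Delta(x_-,y).$$
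We have $\int k_1(x,y)^2dp(y)\le e^{-c|x|^2}$. Hence (12) gives $\langle u,\Sigma u\rangle\le e^{-2c_1t}$ for a constant $c_1>0$.

Let $S$ consist of the modes of variance less than $e^{-c_1t}$. Their costs are at least $c_1t/2$. The component of $u$ outside $S$ has squared norm at most $e^{-c_1t}$. Therefore one of the vectors $z(x_\pm)-m$ has a component of norm at least $c$ in $S$.

Set $j=\lfloor t/(3\log t)\rfloor$ and $W_0=jc_1t/2$. Suppose that all kept features cost at most $W_0$. They would then have degree at most $j$ in $S$, and Lemma 3.2 would give $r_L\ge e^{-t/3-o(t)}$ at $x_+$ or $x_-$. This is a contradiction. So some kept feature costs more than $W_0$, and every feature of cost at most $W_0\asymp t^2/\log t$ is kept.

Now put $s=W_0^{1/(\alpha+1)}$. Since $\alpha\ge1$, we have $s=o(t)$. By (4) and (11), we can choose $n$ modes of cost at most $s$, with $s^{\alpha-o(1)}\le n\le s^\alpha$. For $L=2$, we can take $n\ge cs^d$.

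The $2^n$ features of degree zero or one in each chosen mode, and degree zero elsewhere, cost at most $ns\le W_0$. They are all kept. Thus
$$\log D\ge t^{2\alpha/(\alpha+1)-o(1)},$$
and for $L=2$,
$$\log D\ge c(t^2/\log t)^{d/(d+1)}.$$
Inverting these bounds and (15) proves (a) and (b). □

### 3.4. Arbitrary Gaussian and Gaussian mixture case

The fitted covariance assigns large costs to directions that only rare inputs use. A different covariance can correct this, but only up to the following limit.

**Theorem 3.7.** *Let $\mathrm{err}^*(D)$ be the infimum of the error over all networks of Gaussian or mixture layers. The models may depend on $p$ and $D$. As $D\to\infty$:*

*(a) For Gaussian $p$ and $d\ge3$, $\mathrm{err}^*(D)=D^{-2/(d-2)+o(1)}$.*

*(b) For uniform $p$, $\log(1/\mathrm{err}^*(D))=(\log D)^{1+1/d+o(1)}$.*

*Single Gaussians attain both rates, and the fitted network attains (b). The lower bounds on the error still hold if the first $L-1$ layers are replaced by any measurable map into the unit ball of a Euclidean space of any dimension.*

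*Proof.* *Lower bound in (a).* Suppose $\mathrm{err}\le e^{-t}$ with $t$ large, and fix a small $\delta>0$. Let $\pi$ be uniform on the ball of radius $R=t^{1/2-\delta}$. Since $\pi\le e^{o(t)}p$, (9) gives
$$\int r_L\,d\pi\le e^{-t+o(t)},\qquad\|\Delta\|_{L^2(\pi\otimes\pi)}\le e^{-t/2+o(t)}.\tag{16}$$

The projection $\Pi$ in (10) removes the constant $\kappa$. By (12) and the Schur test, $\operatorname{Cov}_\pi(z)$ therefore has norm at most $CR^{-d}$. Its trace is
$$\tfrac12\iint|z(x)-z(y)|^2\,d\pi\,d\pi=1-\kappa-o(1).$$
Hence its eigenvalues after the first $n=\lfloor cR^d\rfloor$ sum to at least $(1-\kappa)/2$.

Take $j=\lfloor(1-\delta)t/\log t\rfloor$. If $D<\binom{n+j}{j}$, then Lemma 3.3 gives $\int r_L\,d\pi\ge e^{-(1-\delta+o(1))t}$, contradicting (16). Consequently,
$$\log D\ge j\log(n/j)=(1-\delta)\big(\tfrac d2-1-d\delta-o(1)\big)\,t.$$
Letting $\delta\to0$ proves the lower bound.

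*Upper bound in (a).* Fix $0<\delta<1/2$, and put $t=(\log D)/(\frac d2-1+2\delta)$. Keep the fitted first layer. Define the later layers in order, as follows.

Apply Lemma 3.4(a) to the input of the layer, with $R=3\sqrt t$. Choose the Gaussian model with mean zero whose modes in $V_{n+1}\ominus V_n$ have cost
$$w=d(\log t+n),\qquad n\ge0.$$
Give variance zero to the directions orthogonal to every $V_n$. Inputs with $|x|\le R$ have no component in these directions.

Level $n$ has at most $Ct^{d/2}(n+1)^d$ modes, so $\sum_iB_i\le C$. For $|x|\le R$, the sum of $\zeta_i^2$ over level $n$ is at most $Ce^{-2n}$.

Let $W=dt$. Formula (5) with $\theta=(\frac d2-1+\delta)/d$ gives
$$\log M(W)\le(\tfrac d2-1+\delta)t+O(t^{1-\delta})\le\log D.$$
Formula (6) with $\theta=(1-\delta)/d$ then gives, for $|x|\le R$,
$$r_\ell(x)\le\exp\big(-(1-\delta)t+O(t^{1-\delta})\big).$$
By (8) and Lemma 3.5(a), $\mathrm{err}\le e^{-(1-\delta-o(1))t}$. Let $\delta\to0$.

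*Part (b).* The upper bound is Theorem 3.6(c). For the lower bound, suppose $\mathrm{err}\le e^{-t}$. Put $s=t^{1/(d+1)}$ and $j=\lfloor s^d/2\rfloor$. By (11), Lemma 3.3 applies under $p$ with $\rho^2=e^{-s}$ and $n=s^{d-o(1)}$.

If $D<\binom{n+j}{j}$, that lemma gives $\int r_L\,dp\ge e^{-t/2-o(t)}$, contradicting (9). Hence $D\ge2^{\min(n,j)}$, and so $\log D\ge t^{d/(d+1)-o(1)}$.

Neither lower bound used any property of the earlier layers other than $|z|\le1$. □

### 3.5. Relation to kernel PCA and random features

The slow rates come from the Gaussian models. Truncating at every layer is compatible with the optimal exponent.

**Theorem 3.8.** *If each layer uses the true distribution of its input as the model, then $\mathrm{err}\le C\exp(-cD^{1/\alpha_L})$. Every map into $\mathbb R^D$ has error at least $\exp(-D^{1/\alpha_L+o(1)})$.*

*Proof.* With the true distribution, $\int r_\ell\,dp$ is the eigenvalue tail of the second moment of $\Psi_{b_\ell}\circ z_{\ell-1}$. Lemma 3.4(b) bounds it by $C\exp(-cD^{1/\alpha_L})$. Since $0\le r_\ell\le1$, Lemma 3.5(a) proves the first claim.

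An operator of rank $D$ is at distance at least the $(D+1)$-st eigenvalue from $T_{k_L}$. Lemma 3.4(c) proves the second claim. □

For comparison, use $D$ independent random Fourier features [11] in each layer. Conditionally on the earlier layers, $\tilde k_\ell(x,y)$ is an average of $D$ independent variables bounded by 2, with mean $\hat k_\ell(x,y)$. Thus $\eta_\ell=\sup_{x,y}(\mathbb E|k_\ell-\tilde k_\ell|^2)^{1/2}$ satisfies
$$\eta_\ell\le2D^{-1/2}+4b_\ell\,\eta_{\ell-1},\qquad\eta_0=0.$$
It follows that $\mathbb E\,\mathrm{err}=O(D^{-1/2})$.

For Gaussian inputs, this is eventually smaller than the error of the fitted network whenever $d\ge2$ or $L\ge3$. When $d\ge7$, it is eventually smaller than the error of every network of Gaussian or mixture layers, because $2/(d-2)<1/2$.

## 4. Conclusion

We determined the convergence rates of stacked empirical orthogonal decomposition for standard Gaussian and uniform inputs, at fixed dimension and depth and without pooling. For Gaussian inputs with $d\ge3$, the fitted method converges more slowly than every power of the width. Changing the covariances improves this to the exponent $2/(d-2)$, which no Gaussian model and no use of the mixture rule can exceed. For uniform inputs, fitting already gives the best rate among these models, up to the $o(1)$ in the exponent.

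Two extensions remain open. The first is to allow product models with non-Gaussian marginals. Their costs need not be linear in the degree, so Lemma 3.3 does not cover them, and they would still avoid a dense transformation of the output. The second is to include pooling and to let the dimension grow with the width, which is closer to the setting of image recognition.
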